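# Inductive inference and the degrees of unique computable numberings

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computable numberings; Inductive inference; Computably enumerable degrees; Jump classes

**Abstract.** Ambos-Spies, Badaev and Goncharov constructed a computable family of computably enumerable (c.e.) sets which has only one computable numbering up to equivalence but is not TxtEx-learnable. The membership problem of a family with a unique computable numbering has a well-defined c.e. Turing degree, and we determine the degrees in which such a family can fail to be learnable. For TxtEx these are exactly the nonlow c.e. degrees. For TxtBC, with any fixed number of anomalies, they are exactly the high c.e. degrees. For TxtBC with finitely many anomalies the only such degree is $\mathbf 0'$. The high c.e. degrees are also exactly the degrees of the nondiscrete families with a unique computable numbering. If the numberings are only required to be $\mathbf 0'$-equivalent, these lower bounds disappear: there is an example with decidable membership problem which no learner identifies from text.

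## 1. Introduction

A learner for a family of c.e. sets can be used to translate between numberings of the family: any two computable numberings of a TxtEx-learnable family are $\mathbf 0'$-equivalent. Stephan conjectured the converse, and Ambos-Spies, Badaev and Goncharov [1] refuted it in two ways. They built a family which is not TxtEx-learnable although its computable numberings are all computably equivalent, and a family which is not TxtBC-learnable although its computable numberings are all $\mathbf 0'$-equivalent. They asked whether computable equivalence is compatible with the failure of TxtBC-learnability [1, Open Problem 2].

We ask how simple such counterexamples can be. We measure a computable numbering $\alpha$ by the Turing degree of its membership problem "$x\in\alpha(i)$". Degree $\mathbf 0$ corresponds to the indexed families of Angluin [2]. Say that a computable family has a *unique numbering* if all its computable numberings are equivalent. Equivalent numberings have the same degree, so such a family has a degree of its own. Let $\mathcal U(\mathbf d)$ be the class of families with a unique numbering and of degree $\mathbf d$.

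**Theorem 1.1.** *Let $\mathbf d$ be a c.e. degree.*

*(a) Every family in $\mathcal U(\mathbf d)$ is $\mathrm{TxtEx}$-learnable if and only if $\mathbf d$ is low. The same holds for $\mathrm{TxtFex}^*_*$.*

*(b) For each $a\in\mathbb N$, every family in $\mathcal U(\mathbf d)$ is $\mathrm{TxtBC}^a$-learnable if and only if $\mathbf d$ is not high.*

*(c) Every family in $\mathcal U(\mathbf d)$ is $\mathrm{TxtBC}^*$-learnable if and only if $\mathbf d\ne\mathbf 0'$. This remains true if noncomputable learners are admitted.*

So the first example of [1] can be moved into every nonlow c.e. degree and into no low one. The question above has a positive answer, and its solutions occupy precisely the high c.e. degrees.

Families with a unique numbering have a long history. A family of total functions with this property is discrete (see [7]). Selivanov's examples [14,15] show that in general neither effective discreteness nor discreteness is necessary. Badaev [3] gave structural conditions under which a pair of nested members excludes uniqueness, while Goncharov and Badaev [8] found a nontrivial family with a unique numbering and a least member. We know of no earlier work relating these phenomena to jump classes. Our Theorem 3.2 extends the result on total functions, whose numberings have degree $\mathbf 0$, to all numberings of nonhigh degree. Theorem 5.1 shows that this is optimal.

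Our priority constructions use a device from [1, Section 4]: a set gives up a distinguishing element only after the opposing numberings have enumerated a replacement. We combine it with permitting and with the counting argument behind Post's simple set [13]. Exploiting the size of an index in this way is related to the work of Hoyrup and Rojas [9]. Section 6 runs the device on a tree of strategies, in the spirit of constructions of computably categorical structures such as [6].

Section 2 fixes the terminology. Section 3 proves the "if" parts of Theorem 1.1, and Sections 4–6 give the three matching examples. Section 7 treats $\mathbf 0'$-equivalence, and Section 8 has some closing remarks.

## 2. Preliminaries

Our references are [7] for numberings, [10] for learning and [16] for c.e. degrees. We write $X\restriction n=X\cap[0,n)$ and assume $\langle x,y\rangle\ge x,y$. The $e$th c.e. set is $W_e$, and $K$ is the halting problem. A c.e. degree $\mathbf d$ is *low* if $\mathbf d'=\mathbf 0'$ and *high* if $\mathbf d'=\mathbf 0''$.

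A surjection $\alpha:\mathbb N\to\mathcal A$ is a *computable numbering* if $G_\alpha=\{\langle x,i\rangle:x\in\alpha(i)\}$ is c.e. Its *degree* is that of $G_\alpha$, and $\alpha_s(i)$ is the finite part of $\alpha(i)$ enumerated by stage $s$. A family is *computable* if it has a computable numbering. We fix an effective list $\gamma_0,\gamma_1,\dots$ of all computable numberings.

A numbering $\beta$ is *reducible* (*$\mathbf 0'$-reducible*) to $\alpha$ if $\beta=\alpha\circ g$ for a computable ($\mathbf 0'$-computable) function $g$. *Equivalence* and *$\mathbf 0'$-equivalence* mean reducibility in both directions. We call $\alpha$ *positive* if the relation $\alpha(i)=\alpha(j)$ is c.e.

A member $L$ of $\mathcal A$ is *isolated* if some finite subset of $L$ is contained in no other member. The family is *discrete* if all members are isolated. It is an *antichain* if no member is properly contained in another.

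**Proposition 2.1** ([11]; [1, Proposition 6.1]). *Let $\alpha,\beta$ be computable numberings of the same family, with $\alpha$ positive. If $\beta$ is reducible ($\mathbf 0'$-reducible) to $\alpha$, then $\alpha$ and $\beta$ are equivalent ($\mathbf 0'$-equivalent).*

**Proposition 2.2** (Martin [12]). *A c.e. degree is high if and only if it computes a dominant function, that is, a function $f$ such that, for each total computable $r$, $f(n)\ge r(n)$ for almost all $n$.*

A *text* for $L$ is an infinite sequence with range $L$. A string $\sigma$ is *over* $L$ if the set $\mathrm{content}(\sigma)$ of its entries is contained in $L$. A *learner* is a total function from strings to indices, computable unless we say otherwise. Write $X=^aY$ if $|X\triangle Y|\le a$, and $X=^*Y$ if $X\triangle Y$ is finite. A learner learns a family under one of the following criteria if its hypotheses $e_0,e_1,\dots$ satisfy the stated condition on every text for every member $L$.

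- $\mathrm{TxtEx}$: the hypotheses converge to an index of $L$.
- $\mathrm{TxtBC}^a$, for $a\in\mathbb N\cup\{*\}$: $W_{e_n}=^aL$ for almost all $n$. We put $\mathrm{TxtBC}=\mathrm{TxtBC}^0$.
- $\mathrm{TxtFex}^*_*$ (see [5]): only finitely many different hypotheses occur, and $W_{e_n}=^*L$ for almost all $n$.

We need standard variants of the locking sequence lemma of Blum and Blum [4].

**Lemma 2.1.** *Let $M$ be a learner, not necessarily computable, and let $L\neq\emptyset$.*

*(a) If $M$ $\mathrm{TxtBC}^a$-learns $L$, there is $\sigma$ over $L$ with $W_{M(\sigma\tau)}=^aL$ for all $\tau$ over $L$.*

*(b) If $M$ $\mathrm{TxtFex}^*_*$-learns $L$, there are $\sigma$ over $L$ and $b$ with $M(\sigma\tau)\le b$ for all $\tau$ over $L$.*

*(c) If $L\in\mathcal A$ and every finite subset of $L$ lies in a member $L'\subseteq L$ of $\mathcal A$ with $L\setminus L'$ infinite, then $M$ does not $\mathrm{TxtBC}^*$-learn $\mathcal A$.*

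**Proof.** If (a) or (b) fails, build a text by alternately appending the next element of $L$ and a string which violates the conclusion, using $b=n$ in round $n$ for (b). Then $M$ fails on this text. For (c), take $\sigma$ as in (a) with $a=*$, and a nonempty $L'\supseteq\mathrm{content}(\sigma)$. Then $M$ fails on each text for $L'$ which begins with $\sigma$. □

The next lemma allows us to construct examples below a given degree rather than in it.

**Lemma 2.2.** *Let $\mathbf d$ be a c.e. degree, and let $\mathcal A$ be a family of nonempty sets with a unique numbering $\alpha$ which is positive and of degree at most $\mathbf d$. There is $\mathcal A^+\in\mathcal U(\mathbf d)$ with a positive numbering such that, under each criterion above, learnability of $\mathcal A^+$ implies learnability of $\mathcal A$.*

**Proof.** Choose a c.e. set $D\in\mathbf d$ and put
$$\alpha^+(0)=\{1\}\cup\{2x+3:x\in D\},\qquad \alpha^+(i+1)=\{2x:x\in\alpha(i)\}.$$
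This numbering is positive and has degree $\mathbf d$. Let $\gamma$ be a computable numbering of its range $\mathcal A^+$. The parity of the first element enumerated into $\gamma(y)$ decides whether $\gamma(y)=\alpha^+(0)$. Put $\gamma'(y)=\alpha(0)$ if so, and $\gamma'(y)=\{x:2x\in\gamma(y)\}$ otherwise. Then $\gamma'$ is a computable numbering of $\mathcal A$, so it is reducible to $\alpha$. Hence $\gamma$ is reducible to $\alpha^+$, and Proposition 2.1 applies. A learner for $\mathcal A^+$ gives one for $\mathcal A$ by doubling the data and halving the even elements of the conjectured sets. □

## 3. Learnability of families with only equivalent numberings

**Theorem 3.1.** *Let $\mathcal A\in\mathcal U(\mathbf d)$.*

*(a) If $\mathbf d\ne\mathbf 0'$, then $\mathcal A$ is an antichain and is $\mathrm{TxtBC}^*$-learnable.*

*(b) If $\mathbf d$ is not high, then $\mathcal A$ is discrete and $\mathrm{TxtBC}$-learnable.*

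*(c) If $\mathbf d$ is low, then $\mathcal A$ is $\mathrm{TxtEx}$-learnable.*

The main step does not involve learning.

**Theorem 3.2.** *A nondiscrete family with a computable numbering of nonhigh degree has two inequivalent computable numberings.*

**Proof.** Let $\alpha$ be such a numbering of $\mathcal A$, let $L=\alpha(l)$ be nonisolated, and put $L_s=\alpha_s(l)$. We first construct uniformly c.e. sets $E(j,t)$ with
$$\alpha_t(j)\subseteq E(j,t)\in\mathcal A\setminus\{L\}.\tag{1}$$

Call $\langle i,w\rangle$ a *witness at $s$* if $w\in\alpha_s(i)\triangle L_s$, and a *true witness* if $w\in\alpha(i)\triangle L$. As $L$ is not isolated, for each $n$ there is a least true witness $p(n)=\langle i,w\rangle$ with $L\restriction n\subseteq\alpha(i)$. Let $c(n)$ be the least $s\ge p(n)$ such that, for $m=\max(n,l,p(n))+1$,
$$\alpha_s(i')\restriction m=\alpha(i')\restriction m\quad\text{for all }i'<m.$$
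The function $c$ is computable in $G_\alpha$. By Proposition 2.2 there is a strictly increasing computable function $r$ with $r(n)\ge c(n)$ for infinitely many $n$.

Given $j,t$, choose $n_0$ above all elements of $\alpha_t(j)$, and put $F_{n_0}=\alpha_t(j)$ and $j_{n_0}=j$. At step $n\ge n_0$ let $s=r(n)$. Call $\langle i,w\rangle\le s$ *eligible* if it is a witness at $s$ and $F_n\subseteq\alpha_s(i)$. If $F_n\subseteq L_s$ and there is an eligible witness, *choose* the least one, $\langle i,w\rangle$, and put $j_{n+1}=i$. Otherwise put $j_{n+1}=j_n$. In both cases let
$$F_{n+1}=F_n\cup\big(\alpha_s(j_{n+1})\restriction(n+1)\big).$$
Put $E(j,t)=\bigcup_nF_n$. We always have $F_n\subseteq\alpha(j_n)\restriction n$. So if $j_n$ converges to $i$, then $E(j,t)=\alpha(i)$.

If some $F_n$ is not contained in $L$, no choice is made from step $n$ on, and (1) follows. Suppose that all $F_n$ are contained in $L$, and fix $n\ge n_0$ with $r(n)\ge c(n)$. At step $n$ we have $F_n\subseteq L_{r(n)}$, and $p(n)$ is eligible. So a witness $\le p(n)$ is chosen. From stage $r(n)$ on, all witnesses $\le p(n)$ are true. Once such a witness $\langle i,w\rangle$ is chosen, it stays eligible up to and including the next choice, because in the meantime only enumerated elements of $\alpha(i)$ are added. The choices from step $n$ on are therefore nonincreasing. Thus $j_n$ converges to the first component of a true witness, and (1) holds again.

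Now let $\delta(\langle i,w,t\rangle)=\alpha(i)$ if $\langle i,w\rangle$ is a witness at all stages $s\ge t$. Otherwise let it be $E(i,s)$, where $s\geq t$ is the first stage at which $\langle i,w\rangle$ is not a witness. By (1), $\delta$ is a computable numbering of $\mathcal A\setminus\{L\}$. Define computable numberings of $\mathcal A$ by $\beta(0)=L$, $\beta(y+1)=\delta(y)$, and
$$\gamma(2x)=\alpha(x),\qquad
\gamma(2x+1)=\begin{cases}E(l,s)&\text{if $x$ enters $K$ at stage }s,\\ L&\text{if }x\notin K.\end{cases}$$
If $\gamma=\beta\circ g$, then $x\in K\Leftrightarrow g(2x+1)\ne0$. So $g$ is not computable. □

**Proof of Theorem 3.1.** Fix a computable numbering $\alpha$ of $\mathcal A$.

(a) Suppose $L\subsetneq L'$ are members. Put $\gamma(2x)=\alpha(x)$, and let $\gamma(2x+1)$ be $L'$ if $x\in K$ and $L$ otherwise. Then $\gamma$ is a computable numbering of $\mathcal A$ of degree $\mathbf 0'$, a contradiction. So $\mathcal A$ is an antichain.

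On input $\sigma$, conjecture $\bigcup_s\alpha_s(i_s)$, where $i_s$ is the least $i\le s$ with $\mathrm{content}(\sigma)\subseteq\alpha_s(i)$. Stages without such an $i$ are skipped. If $\sigma$ is a sufficiently long initial segment of a text for $L\in\mathcal A$, then $i_s$ converges to the least $\alpha$-index of $L$. The conjecture is then a finite variant of $L$.

(b) By Theorem 3.2, $\mathcal A$ is discrete. On input $\sigma$, output a program which searches for an $i$ with $\mathrm{content}(\sigma)\subseteq\alpha(i)$ and then enumerates $\alpha(i)$. This is correct as soon as the data isolate the target.

(c) Let $Q$ consist of the pairs $(i,F)$, with $F$ finite, such that
$$F\subseteq\alpha(i)\ \ \&\ \ \forall j\,\big(F\subseteq\alpha(j)\Rightarrow\alpha(j)=\alpha(i)\big).$$
This set is $\Pi^0_1$ in $G_\alpha$. By lowness it has a computable approximation $(Q_s)$. On input $\sigma$, find the least pair $(i,F)\in Q_{|\sigma|}$ with code at most $|\sigma|$ and $F\subseteq\mathrm{content}(\sigma)$. Output an index of $\alpha(i)$ depending only on $i$, or $0$ if there is no such pair. On a text for $L\in\mathcal A$, these pairs converge to the least $(i,F)\in Q$ with $F\subseteq L$. This pair exists by (b), and it satisfies $\alpha(i)=L$. □

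## 4. A non-TxtEx-learnable class in every nonlow degree

**Theorem 4.1.** *For every nonlow c.e. degree $\mathbf d$ there is a family in $\mathcal U(\mathbf d)$ which has a positive numbering and is not $\mathrm{TxtFex}^*_*$-learnable. In particular it is not $\mathrm{TxtEx}$-learnable.*

**Proof.** By Lemma 2.2 it suffices to obtain degree at most $\mathbf d$. Let $a_0,a_1,\dots$ be a computable one-one enumeration of a set $D\in\mathbf d$, and put $D_s=\{a_0,\dots,a_s\}$.

We say that $x$ *has a computation at $t$* if $\Phi^{D_t}_{x,t}(x)$ converges. If its use is $u$, this computation is *destroyed* by stage $s>t$ if $D_s\restriction u\ne D_t\restriction u$. It is *correct* if it is never destroyed. Thus $x\in D'$ if and only if $x$ has a correct computation at some stage, and then it has one at all later stages.

Let $h_0,h_1,\dots$ list the binary primitive recursive functions. Every $\mathbf 0'$-computable function has the form $\lim_sh_e(\cdot,s)$.

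*Sections.* A *column* is a set $\{\langle m,z\rangle:z\in\mathbb N\}$. It is *fresh* at stage $s$ if it is unused and $m>s$. A *fresh number* is the least element of a fresh column, which then counts as used.

As in [1], the sets are grouped into sections, which we number in order of creation. Section $i$ has an *owner* $e$ (we then call it an $e$-section), an *argument* $x$, and a fresh number as its *tag*. Its *primary set* $P_i$ initially contains just the tag. A section is *active* until it is *stopped*, and it is *permanent* if it is never stopped. Pairs $(k,y)$, standing for the sets $\gamma_k(y)$, may be attached to it as *followers*.

While active, section $i$ repeats the following *cycle*.

1. At the starting stage $t$, let $B$ be the finite part of $P_i$ enumerated so far. Put a fresh *critical number* $c$ into $P_i$, and *challenge* every current follower $(k,y)$ of the section. The challenge is *met* when $c$ appears in $\gamma_k(y)$.
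2. Wait for a later stage at which all these challenges have been met. If $x$ has a computation at $t$ which is not yet destroyed, create $t+2$ *satellites* $B\cup C$, each with its own fresh column $C$. Otherwise end the cycle.
3. Wait until the computation is destroyed. Then *merge* the satellites with $P_i$ and end the cycle.

Merging means that the column is gradually enumerated into $P_i$ and that $P_i$ is copied into the satellite. This continues even if the section is stopped, so the two sets become equal. A cycle is *lasting* if it creates satellites which are never merged. A lasting cycle is the last cycle of its section.

Let $\alpha$ list the primary sets and satellites in order of creation, and let $\mathcal A$ be its range.

*Requirements.*

$\mathcal R_k$: If $\gamma_k$ numbers $\mathcal A$, then $\gamma_k$ is reducible to $\alpha$.

$\mathcal N_e$: If $h(i)=\lim_sh_e(i,s)$ exists for all $i$, then some section $i$ has a lasting cycle started at a stage $t\ge h(i)$.

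*Construction.* Stage $s>0$ has five phases.

(i) For each $e$, if $h_e(i,s)\ne h_e(i,s-1)$ for some active $e$-section $i$, take the oldest such section and stop all younger $e$-sections.

(ii) Each active section in step 3 whose computation is now destroyed merges its satellites.

(iii) Call an active $e$-section $i$ *successful* if it has currently unmerged satellites from a cycle started at a stage $t\ge h_e(i,s)$. For each $e\le s$ without a successful section, create a new $e$-section. Its argument is the number of other active $e$-sections.

(iv) Each active section without a running cycle starts one. Every other active section which is in step 2 carries out that step if it can.

(v) For each $k\le s$, let $y$ be the least number not yet *processed* for $k$. Process it if $\gamma_{k,s}(y)$ contains a tag and all challenges issued at stages $\le y$ to followers $(k,y')$ have been met. In this case, if the least tag in $\gamma_{k,s}(y)$ belongs to a section with owner $e\ge k$, attach $(k,y)$ to that section.

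Infinitely many sections are created. At any time the active $e$-sections have the arguments $0,1,2,\dots$ in order of creation.

**Claim 1.** *For each $e$, only finitely many permanent $e$-sections wait forever in step 2.*

**Proof.** Such a section has a follower $(k,y)$, with $k\le e$, which fails to meet a challenge. For any such $k$, phase (v) processes only finitely many numbers. Each follower is attached to just one section. □

**Claim 2.** *For each $e$, only finitely many $e$-sections are permanent, and $\mathcal N_e$ is met.*

**Proof.** If $h_e(i,\cdot)$ diverges for a permanent $e$-section $i$, then all younger $e$-sections are stopped, and both assertions hold. So assume that $h(i)=\lim_sh_e(i,s)$ exists for all permanent $e$-sections. If one of them has a lasting cycle started at a stage $t\ge h(i)$, it is successful at almost all stages, and again both assertions hold. We assume that none has such a cycle and show that $D$ is low.

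We first show by induction that for each $x$ there is a permanent $e$-section $i_x$ with argument $x$. Choose $s_0\ge e$ by which $i_0,\dots,i_{x-1}$ exist and $h_e$ has settled on them. After $s_0$, no $e$-section with argument $x$ is stopped. Take $s>s_0$ with $D_s\restriction a_s=D\restriction a_s$. A computation from an earlier stage which is not destroyed by $s$ has use at most $a_s$, so it is correct. Hence any satellites of $i_0,\dots,i_{x-1}$ which are unmerged after phase (ii) of stage $s$ belong to lasting cycles. By our assumption, none of these sections is successful at $s$. So an active $e$-section with argument $x$ exists already or is created in phase (iii), and it is permanent.

The maps $x\mapsto i_x$ and $x\mapsto h(i_x)$ are $\mathbf 0'$-computable. By Claim 1, for almost all $x$ the section $i_x$ does not wait forever in step 2. Suppose that such an $x$ is in $D'$. A cycle of $i_x$ started sufficiently late cannot end, so $i_x$ waits forever in step 3 of some cycle. This cycle is lasting, its computation is correct, and by assumption it started before stage $h(i_x)$. Thus, for almost all $x$,
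$$x\in D'\iff x\text{ has a correct computation at some }t<h(i_x).$$
This gives $D'\le_TK$, a contradiction. □

**Claim 3.** *$\mathcal A$ is not $\mathrm{TxtFex}^*_*$-learnable.*

**Proof.** Suppose that $M$ learns $\mathcal A$. We define a $\mathbf 0'$-computable function $h$. Given $i$, use the oracle to find $\sigma$ and $b$ as in Lemma 2.1(b) for $P_i$. Find $t_0\ge b$ by which $\mathrm{content}(\sigma)$ has been enumerated into $P_i$. Ask whether a cycle of section $i$, started at some $t>t_0$, creates a satellite $B\cup C$ such that $M(\sigma\tau)>b$ for some $\tau$ over $B\cup C$. If so, let $h(i)=t+1$ for the first such $t$ found. Otherwise let $h(i)=t_0+1$.

A cycle with this property is lasting, since $B\cup C\not\subseteq P_i$. Conversely, consider a lasting cycle started at $t>t_0$. It has more than $b+1$ satellites. They all contain $\mathrm{content}(\sigma)$, and no two are finite variants of each other. So one of them is not a finite variant of any of $W_0,\dots,W_b$. Since $M$ learns this satellite, the cycle has the property.

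A section has at most one lasting cycle, so $h(i)$ exceeds its starting stage whenever it exists. This contradicts $\mathcal N_e$ for any $e$ with $h=\lim_sh_e(\cdot,s)$. □

**Claim 4.** *$\alpha$ is positive and $G_\alpha\le_TD$.*

**Proof.** Two different entries of $\alpha$ are equal exactly when they lie in the same section and each is either primary or eventually merged. This is a c.e. condition.

With oracle $D$ we can decide whether a given satellite is ever merged, since this happens at the stage when its computation is first destroyed or not at all. A number $z$ belongs to $P_i$ exactly when it is the tag, a critical number, or an element of the column of a merged satellite of section $i$. By freshness, the relevant number or column has been chosen by stage $z$. Finally, a satellite equals $P_i$ if it is merged and $B\cup C$ otherwise. □

**Claim 5.** *$\mathcal R_k$ is met.*

**Proof.** Let $\gamma_k$ number $\mathcal A$. Suppose that a follower $(k,y)$ of section $i$ never meets the challenge for a critical number $c$. Then that cycle never passes step 2, so all sets of the section equal $P_i$. Since $\gamma_k(y)$ contains the tag, $\gamma_k(y)=P_i\ni c$, a contradiction. Hence all these challenges are met, and every $y$ is processed for $k$.

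Given $y$, find the stage $s$ at which it is processed and the section $i$ whose tag lies in $\gamma_k(y)$. Suppose we know a cycle of section $i$ such that $\gamma_k(y)$ is $P_i$ or a satellite of this cycle. Then we enumerate $\gamma_k(y)$ and run the construction until $\gamma_k(y)$ shows the critical number of the cycle or an element of the column of one of its satellites. We answer with $P_i$ or that satellite, respectively. If the cycle is lasting, these numbers distinguish the candidates. If it is not, all candidates are equal. So the answer is correct.

It remains to find such a cycle. Let $e$ be the owner of section $i$.

If $e\ge k$, take the latest cycle started by stage $s$. Earlier cycles are not lasting. A later lasting cycle creates its satellites only after its critical number has entered $\gamma_k(y)$, so $\gamma_k(y)$ is none of them.

If $e<k$ and section $i$ is not permanent, wait until it is stopped and take its last cycle. By Claim 2, only finitely many sections with owner below $k$ are permanent. A finite table lists them, together with their last cycles where these exist. If there is no last cycle, then $\gamma_k(y)=P_i$. □

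By Claims 4 and 5 and Proposition 2.1, $\mathcal A$ has a unique numbering. Together with Claim 3, this proves the theorem. □

## 5. A non-TxtBC-learnable class in every high degree

**Theorem 5.1.** *For every high c.e. degree $\mathbf d$ there is a family in $\mathcal U(\mathbf d)$ which has a positive numbering and is not $\mathrm{TxtBC}^a$-learnable for any $a\in\mathbb N$.*

**Proof.** Again it suffices to obtain degree at most $\mathbf d$. Let $D\in\mathbf d$ be c.e. and let $\Phi^D$ be dominant. Let $f(n)$ be the greatest of the convergent values $\Phi_s^{D_s}(n)$, $s\in\mathbb N$. Then $f$ is dominant and $D$-computable, and the relation $s\le f(n)$ is c.e.

*Blocks.* There is one primary set $P$. Let $B_n$ be its finite part enumerated before stage $n$. At stage $n$ we put $2n$ into $P$ and create *block* $n$, which consists of the $n+2$ satellites
$$S_{n,j}=B_n\cup C_{n,j},\qquad C_{n,j}=\{2\langle n,j,z\rangle+1:z\in\mathbb N\}\qquad(j\le n+1).$$
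From then on, two kinds of *requests* may be made for this block.

- A request to *merge* $S_{n,j}$. As in Section 4, carrying it out makes $C_{n,j}\subseteq P$ and $S_{n,j}=P$.
- At most one request to *transfer* a finite set $T_n\subseteq\bigcup_jC_{n,j}$ into $P$.

A request for block $n$ made at stage $s$ is *granted* if $s\le f(n)$. It is carried out when this inequality is discovered. Nothing else enters $P$. Below, *unmerged* means never merged. For unmerged $S_{n,j}$ we have
$$P\cap C_{n,j}=\begin{cases}T_n\cap C_{n,j}&\text{if $T_n$ is transferred},\\ \emptyset&\text{otherwise.}\end{cases}\tag{2}$$

Let $\alpha$ list $P$ and the satellites, and let $\mathcal A$ be its range. An unmerged satellite is the only entry which contains its whole column, so $\alpha$ is positive. Running the construction to stage $f(n)$ reveals all granted requests for block $n$, so $G_\alpha\le_TD$.

*Merging strategy.* For each $e\le n$, wait for the first stage $s\ge n$ with $W_{e,s}\not\subseteq B_n$. If the least element of $W_{e,s}\setminus B_n$ lies in $C_{n,j}$, request that $S_{n,j}$ be merged. At most $n+1$ such requests are made for block $n$, so every block has an unmerged satellite.

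*Followers.* Here $(k,y)$ stands for the set $W_{\varphi_k(y)}$. At stage $s$, for each $k\le s$, let $y$ be the least number not yet processed for $k$. Process it if

- $e=\varphi_{k,s}(y)$ is defined, $e\le s$, and $W_{e,s}\not\subseteq B_e$; and
- all challenges issued at stages $\le y$ to followers $(k,y')$ have been met.

The least element of $W_{e,s}\setminus B_e$ is then the *mark* of $(k,y)$. If the mark lies in $C_{n,j}$, where $n<e$ and $T_n$ is not yet defined, attach $(k,y)$ to $S_{n,j}$.

*Nonlearning strategies.* Strategy $r=\langle m,a,\sigma\rangle$ prevents $\sigma$ from being a locking sequence for $\varphi_m$ on $P$. At each stage $n=\langle r,v\rangle$ it starts an *attempt* on block $n$, provided that $\mathrm{content}(\sigma)\subseteq B_n$, none of its earlier attempts is still in step 1, and none of its transfers has been carried out. An attempt has three steps.

1. Search until, for every $j\le n+1$, either $S_{n,j}$ has been merged or a string $\tau_j$ over $B_n\cup C_{n,j}$ has been found such that $\varphi_m(\sigma\tau_j)$ converges and $W_{\varphi_m(\sigma\tau_j)}$ contains more than $a$ elements of $C_{n,j}\setminus\mathrm{content}(\tau_j)$.
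2. Let $T_n$ be the union of the sets $\mathrm{content}(\tau_j)\cap C_{n,j}$, using one string $\tau_j$ for each $j$ where one was found. Challenge each follower $(k,y)$ with $k\le r$ which is attached to a satellite $S_{n,j}$. The challenge is met when an element of $C_{n,j}\setminus T_n$ appears in $W_{\varphi_k(y)}$.
3. When all these challenges have been met, request the transfer of $T_n$.

**Claim 1.** *Each strategy $r$ makes only finitely many attempts.*

**Proof.** Otherwise every attempt of $r$ completes step 1, and none of its requests is granted. If a follower $(k,y)$ fails a challenge, only finitely many numbers are processed for $k$. Since $r$ only challenges followers with $k\le r$, almost all of its attempts make a request.

The blocks on which $r$ starts attempts form a computable set. So the function which sends $n$ to the stage of the request of $r$ for block $n$, and to $0$ if there is none, is total computable. As $f$ dominates it, some request is granted. This is a contradiction. □

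**Claim 2.** *$\mathcal A$ is not $\mathrm{TxtBC}^a$-learnable for any $a\in\mathbb N$.*

**Proof.** Suppose that $M=\varphi_m$ learns $\mathcal A$. Take $\sigma$ for $P$ by Lemma 2.1(a), and consider $r=\langle m,a,\sigma\rangle$.

Every attempt of $r$ completes step 1. Indeed, if $S_{n,j}$ is unmerged, then on a text for $S_{n,j}$ beginning with $\sigma$ the learner eventually conjectures a set containing almost all of $C_{n,j}$. Also $\mathrm{content}(\sigma)\subseteq B_n$ for almost all $n$. So, by Claim 1, some set $T_n$ defined by $r$ is transferred.

Choose an unmerged $S_{n,j}$. Then $\tau_j$ is a string over $P$. By (2), $W_{M(\sigma\tau_j)}$ has more than $a$ elements outside $P$, contrary to the choice of $\sigma$. □

Call $k$ *tame* if $\varphi_k$ is total and, for each $e$ in its range, $W_e$ is either $P$ or an unmerged satellite of a block $n<e$.

**Claim 3.** *For each computable numbering $\gamma$ of $\mathcal A$ there are $n_0$ and a tame $k$ such that $\gamma(y+n_0)=W_{\varphi_k(y)}$ for all $y$.*

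**Proof.** Write $\gamma(y)=W_{w(y)}$ with $w$ computable and strictly increasing. Let $t(n)$ be the least $s\ge n$ such that $W_{w(y),s}\not\subseteq B_n$ whenever $w(y)\le n$. All members of $\mathcal A$ are infinite, so $t$ is total computable. Choose $n_0$ with $t(n)\le f(n)$ for all $n\ge n_0$.

Let $y\ge n_0$ and $n\ge w(y)$, so that $n\ge n_0$. If $\gamma(y)$ were an unmerged satellite $S_{n,j}$, the merging strategy for $e=w(y)$ would request its merging by stage $t(n)$, and this would be granted. Hence any $k$ with $\varphi_k(y)=w(y+n_0)$ is tame. □

**Claim 4.** *If $k$ is tame, an $\alpha$-index of $W_{\varphi_k(y)}$ can be computed from $y$.*

**Proof.** Suppose that $y$ is processed, and let $e=\varphi_k(y)$. The mark is outside $B_e$. By tameness, if it lies in $C_{n,j}$ with $n<e$, then $W_e\in\{P,S_{n,j}\}$. If it lies in no such column, then $W_e=P$.

Suppose that $(k,y)$ is attached to $S_{n,j}$ and never meets a challenge. Then $T_n$ is not transferred. If $S_{n,j}$ is unmerged, the mark is outside $P$ by (2), so $W_e=S_{n,j}$. If it is merged, $W_e=S_{n,j}$ holds as well. But then $C_{n,j}\subseteq W_e$, and the challenge is met after all. Consequently every $y$ is processed for $k$.

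Given $y$, compute its mark. We only have to treat the case where the mark lies in $C_{n,j}$ with $n=\langle r,v\rangle<e$.

If $k\le r$ and $(k,y)$ is attached, answer $S_{n,j}$. This could only be wrong if $S_{n,j}$ were unmerged and $W_e=P$. Then the mark would be in $P$, so $T_n$ would have been transferred. Hence $(k,y)$ would have met its challenge, and $P$ would meet $C_{n,j}\setminus T_n$, contrary to (2).

In the remaining cases we know $T_n$. If $k\le r$, it was already defined when $y$ was processed. If $r<k$, we read it from a table, which is finite by Claim 1, taking $T_n=\emptyset$ if it is never defined. Enumerate $W_e$ until $2e$ or an element of $C_{n,j}\setminus T_n$ appears, and answer $P$ or $S_{n,j}$, respectively. If $S_{n,j}$ is merged, both answers are correct. Otherwise the answer is correct by (2) and because $2e\in P\setminus S_{n,j}$. □

By Claims 3 and 4, every computable numbering of $\mathcal A$ is reducible to $\alpha$. Proposition 2.1 and Claim 2 finish the proof. □

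## 6. A non-TxtBC\*-learnable class with only equivalent numberings

In degree $\mathbf 0'$, a family with a unique numbering can contain a copy of the family of all c.e. sets.

**Theorem 6.1.** *There are a c.e. set $Z$ of odd numbers and a family $\mathcal A\in\mathcal U(\mathbf 0')$ such that $X\cup Z\in\mathcal A$ for every c.e. set $X$ of even numbers. No learner, computable or not, $\mathrm{TxtBC}^*$-learns $\mathcal A$.*

**Proof.** It suffices to build a family with a unique numbering which contains all the sets $X\cup Z$. Its degree is then $\mathbf 0'$ by Theorem 3.1(a), and Lemma 2.1(c) applies to $L=2\mathbb N\cup Z$.

*The tree.* The nodes are the finite binary strings, with $0$ to the left of $1$. A node $\xi$ of length $\langle k,l\rangle$ tries to reduce $\delta=\gamma_k$ to $\gamma=\gamma_l$. Write $\zeta\prec\xi$ if $\zeta$ extends $\xi0$ or $\zeta0$ lies to the left of $\xi$. This is the Kleene–Brouwer ordering of the strings $\zeta0$ and $\xi0$, so it is a linear order.

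*Probes and markers.* Nodes create c.e. sets called *probes*, which are finite at every moment. The family $\mathcal A$ consists of the sets $X\cup Z$ and the sets $p\cup Z$, where $p$ is any probe ever created. It is clearly computable.

Odd numbers serve as *markers*. A marker is *issued* at most once, to a single probe. It is then *live* until it is *released*, that is, enumerated into $Z$. The node which created a probe is the *owner* of the probe and of the markers issued to it. At any moment, for a set $U$, let
$$U[\xi]=\{u\in U:u\text{ is even or is a live marker with owner}\preceq\xi\}.$$
Define $U[{\prec}\xi]$ in the same way with $\prec$ in place of $\preceq$.

*Strategy of $\xi$.* The node keeps a list of current probes $p_0,\dots,p_{n-1}$ and values $g(y)$ for $y<n-1$. Initially $n=0$. *Initializing* $\xi$ releases all its markers, empties the list and erases $g$. Discarded probes still give members of $\mathcal A$ and can still receive elements.

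When visited at stage $s$, the node *acts* if the following hold for all $y<n$.

(A) $\gamma_s(g(y))[\xi]=p_y[\xi]$. For $y=n-1$ we require this for some number $z\le s$ in place of $g(y)$.

(B) $p_y[{\prec}\xi]\subseteq\delta_s(y)$.

(C) If $\delta_s(y)$ contains a live marker issued to a probe $r$ with owner $\zeta\prec\xi$, then $\delta_s(y)[\zeta]=r[\zeta]$.

Here $\gamma_s$ and $\delta_s$ denote the stage $s$ approximations. When it acts, $\xi$ sets $g(n-1)$ equal to the least such $z$, if $n>0$. Then it does the following for each $y<n$ in turn.

1. Release all markers issued to $p_y$ except the most recent one.
2. Issue a new marker $m$ to $p_y$. Add $\delta_s(y)[{\prec}\xi]\cup\{m\}$ to every probe which contains a live marker issued to $p_y$. These probes, which include $p_y$, are the *receivers*.

Finally $\xi$ creates a probe $p_n$, whose only element is a new marker issued to it.

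*Construction.* At stage $s$ we start at the root. From a visited node $\xi$ of length less than $s$ we pass to $\xi0$ if $\xi$ acts and to $\xi1$ otherwise. On reaching a string $\pi_s$ of length $s$, we initialize all nodes to its right.

**Claim 1.** *The following hold after every step of the construction.*

*(I) Every live marker in a probe $q$ was issued to $q$ or has an owner strictly $\prec$-below the owner of $q$.*

*(II) If a probe $q$ contains a live marker issued to a probe $r$ with owner $\zeta$, then $q[\zeta]=r[\zeta]$.*

**Proof.** Releasing markers and creating probes preserve both statements. Consider step 2 for a probe $p_y$ of $\xi$. By (I), every receiver other than $p_y$ has an owner $\succ\xi$. So (I) is preserved. For the same reason, the steps for smaller $y$ have not affected (B) and (C) for $y$.

By (II), every receiver $q$ satisfies $q[\xi]=p_y[\xi]$ before the step, and hence after it. With (B), this shows that afterwards
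$$q[{\prec}\xi]=\delta_s(y)[{\prec}\xi].\tag{3}$$
Now let $q$ be any probe which, after the step, contains a live marker $m'$ issued to a probe $r$ with owner $\zeta$.

If $m'=m$, then $q$ is a receiver and $r=p_y$, so (II) has just been shown.

If $m'\ne m$ and $\zeta\succeq\xi$, then $m'$ was already in $q$. So $q[\zeta]=r[\zeta]$ held before the step, and either both probes are receivers or neither is.

If $\zeta\prec\xi$, then $r$ is not a receiver. If $q$ is not a receiver either, nothing has changed. If it is, then $m'\in\delta_s(y)$ by (3), and (3) and (C) give $q[\zeta]=\delta_s(y)[\zeta]=r[\zeta]$. □

Let $\delta=\gamma_k$ and $\gamma=\gamma_l$ be numberings of $\mathcal A$. Let $\xi$ be the leftmost node of length $\langle k,l\rangle$ which is visited infinitely often. It is initialized only finitely often.

**Claim 2.** *$\xi$ acts infinitely often.*

**Proof.** The node acts on its first visit after its last initialization. Suppose that it acts for the last time at stage $t$, and let $p_0,\dots,p_{n-1}$ be its final list. For $s>t$, the string $\pi_s$ neither extends $\xi0$ nor lies to the left of $\xi$. So no node $\zeta\preceq\xi$ acts or is initialized after stage $t$.

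From the end of stage $t$ on, the finite set of live markers with owner $\preceq\xi$ is therefore fixed, and so is the meaning of $[\zeta]$ for $\zeta\preceq\xi$. By (I), the probes with such owners no longer change. Passing to the limit in (II), we obtain:

$(\dagger)$ If $U\in\mathcal A$ contains a live marker issued to a probe $r$ with owner $\zeta\preceq\xi$, then $U[\zeta]$ equals the finite set $r[\zeta]$.

We show that (A), (B) and (C) hold at almost all stages. For (C) this is immediate from $(\dagger)$.

Consider (A). If $y<n-1$, then at the last action $\gamma_t(g(y))$ contained the marker of $p_y$ which was kept in step 1. This marker stays live, so $(\dagger)$ applies to $\gamma(g(y))$. If $y=n-1$, any $\gamma$-index of $p_y\cup Z$ eventually serves as $z$.

Condition (B) is trivial for $y=n-1$. For $y<n-1$, we have $p_y[{\prec}\xi]\subseteq\delta(y)$ just after the last action of $\xi$. If $p_y$ receives nothing afterwards, we are done.

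Otherwise, consider the first later step in which $p_y$ is a receiver. It occurs during stage $t$, for a probe $r$ of a node $\zeta$ extending $\xi0$. Step 1 for $r$ has already been performed, so $p_y$ contains the marker of $r$ which was kept in that step. This marker stays live forever. It was in $p_y$ just after the action of $\xi$, so it lies in $\delta(y)$. Applying $(\dagger)$ to $p_y\cup Z$ and to $\delta(y)$, we get
$$p_y[\zeta]=r[\zeta]=\delta(y)[\zeta]$$
in the limit. Everything which $p_y$ receives from that step on comes from $\zeta$ or from nodes extending $\zeta0$. So it consists of even numbers and markers with owner $\preceq\zeta$. Hence the final set $p_y[{\prec}\xi]$ is contained in $\delta(y)$, and (B) holds at almost all stages.

Thus $\xi$ acts again, a contradiction. □

By Claim 2, after its last initialization $\xi$ defines a total computable function $g$ and probes $p_y$ for all $y$.

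**Claim 3.** *$\delta(y)=\gamma(g(y))$ for all $y$.*

**Proof.** If $\zeta\succeq\xi$, then either $\xi0$ extends $\zeta0$, and $\zeta$ acts infinitely often, or $\xi0$ lies to the left of $\zeta$, and $\zeta$ is initialized infinitely often. So every marker with owner $\succeq\xi$ is eventually released.

Both $\delta(y)$ and $\gamma(g(y))$ contain $Z$. Let $u\notin Z$ belong to either of them. Then $u$ is even or is a permanently live marker with owner $\prec\xi$. Consider the sufficiently late actions of $\xi$. Step 2 and (B) give $u\in\delta(y)\Leftrightarrow u\in p_y$, and (A) gives $u\in p_y\Leftrightarrow u\in\gamma(g(y))$. □

So every computable numbering of $\mathcal A$ is reducible to every other. □

## 7. An unlearnable indexed class with only 0′-equivalent numberings

Theorem 3.1 depends on the reductions being computable. For $\mathbf 0'$-equivalence, the second example of [1] can be taken to have degree $\mathbf 0$ and to defeat all learners. It is reported in [1] that Stephan has an explicit example for Theorem 6.1 of that paper. His example is not described there, and it may be related to the following one.

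**Theorem 7.1.** *There is a family with a one-one computable numbering of degree $\mathbf 0$ such that all its computable numberings are $\mathbf 0'$-equivalent and no learner, computable or not, $\mathrm{TxtBC}^*$-learns it.*

**Proof.** Split $L=2\mathbb N$ into the columns $E_j=\{2\langle j,z\rangle:z\in\mathbb N\}$, and split $\mathbb N$ into consecutive intervals $I_n$ of length $n+2$. Enumerate a set $R$ as follows. For each $e\le n$, wait until $W_{e,s}$ meets all but exactly one of the columns $E_j$, $j\in I_n$. When this first happens, put the exceptional $j$ into $R$. Every $I_n$ has an element outside $R$. Let
$$\alpha(0)=L,\qquad\alpha(j+1)=(L\setminus E_j)\cup\{2\langle j,s\rangle+1:j\text{ enters $R$ at stage }s\}.$$
This numbering is one-one, and $G_\alpha$ is computable. Since $R$ is coinfinite, Lemma 2.1(c) applies to $L$.

If $W_e=\alpha(j+1)$ with $j\in I_n\setminus R$, then $n<e$, since otherwise $e$ would put $j$ into $R$. So the oracle $K$ computes the $\alpha$-index of any member $W_e$ from $e$, as follows. If $W_e$ contains an odd number $2\langle j,s\rangle+1$, the index is $j+1$. Otherwise, if $W_e$ misses a column $E_j$ with $j\in\bigcup_{n<e}I_n$, the index is $j+1$. In the remaining case it is $0$.

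Thus every computable numbering of the family is $\mathbf 0'$-reducible to $\alpha$, and Proposition 2.1 applies. □

## 8. Conclusion

Theorem 1.1 follows from Theorems 3.1, 4.1, 5.1 and 6.1. Uniqueness of the computable numbering guarantees explanatory learning in the low degrees, behaviorally correct learning in the nonhigh degrees, and behaviorally correct learning with finitely many anomalies in the incomplete degrees. None of these three classes of c.e. degrees can be enlarged.

The proof of Theorem 3.1(b) shows that every discrete computable family is TxtBC-learnable. So Theorems 3.2 and 5.1 also characterize highness purely in terms of numberings.

**Corollary 8.1.** *A c.e. degree is high if and only if it is the degree of a nondiscrete family with a unique numbering.*

All our examples of incomplete degree have positive numberings. We do not know whether this is necessary.

**Open Problem.** For which c.e. degrees $\mathbf d$ does $\mathcal U(\mathbf d)$ contain a family whose numbering is not positive?
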